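# Finite-energy Koopman eigenfunctions and the limits of regularization by time change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giannakis proposed to analyze an ergodic flow by changing time along its orbits and computing Koopman eigenfunctions from a diffusion-regularized generator. We study when a time change can produce an eigenfunction of finite Dirichlet energy. We consider smooth flows on closed $m$-manifolds that are ergodic for a smooth positive volume, and measurable time changes that are bounded above and away from zero. If $m\le3$, or if $m=4$ and there are no fixed points, we prove that some time change has a nonconstant $H^1$ eigenfunction exactly when the flow has a global cross section. In these cases, without a cross section, the ratio of the spectral gap to the diffusivity diverges as the diffusivity vanishes, uniformly over time changes with given bounds. Both restrictions are sharp. We construct a counterexample with fixed points and a continuous time change for $m=4$, and counterexamples with neither fixed points nor time change for all $m\ge5$. The main tool is a theorem of Livšic type that needs no hyperbolicity. For a smooth volume-preserving flow without fixed points and $m\ge3$, a continuous function that is the derivative of a $W^{1,m-2}$ function along the flow has mean zero for every invariant probability measure. The exponent $m-2$ is optimal.

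## 1. Introduction

### 1.1. Background and motivation

An eigenfunction of the Koopman group of an ergodic flow maps the dynamics onto a circle rotation. This makes eigenfunctions useful for dimension reduction and forecasting. In [10], Giannakis approximates them by adding a small diffusion term to the generating vector field $v$ and ordering the eigenfunctions of the resulting operator by Dirichlet energy.

Many flows have no nonconstant eigenfunctions. For these, [10, Section 6] first replaces $v$ by $v/\xi$, where $\xi$ is the speed of the trajectory in data space. This preserves the orbits, and in favorable cases it turns a mixing flow into one with pure point spectrum. The concluding section of [10] suggests looking for other transformations with the same purpose. We ask what can be achieved when $\xi$ is chosen freely, subject only to positive upper and lower bounds.

Two bodies of work bear on this question, and they concern different classes of eigenfunctions.

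The first shows that diffusion regularization is governed by eigenfunctions in the Sobolev space $H^1$. Constantin, Kiselev, Ryzhik and Zlatoš [3] proved that an incompressible flow is relaxation enhancing if and only if it has no nonconstant $H^1$ eigenfunction. Franke, Hwang, Pai and Sheu [7] proved the corresponding statement for the spectral gap. For recent developments see [6, 20], and for a different regularization see [4]. These criteria leave open which orbit structures are compatible with an $H^1$ eigenfunction.

The second is Schwartzman's theory of asymptotic cycles [18], developed further in [8]; see [19] for a recent criterion in the volume-preserving case. It shows that a flow can be time-changed to have a *continuous* circle-valued eigenfunction with nonzero frequency exactly when it has a global cross section. The argument follows the phase of the eigenfunction along every orbit.

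That argument does not extend to $H^1$. A single fixed point or a pair of periodic orbits can rule out a cross section. An $H^1$ function need not have values on such a set, and its phase may be unbounded on every open set.

The underlying problem concerns the cohomological equation $v(u)=f$, with $f$ continuous. One needs to know whether $f$ has mean zero for invariant measures that are singular with respect to volume. Under hyperbolicity assumptions and for Hölder data, measurable solutions are automatically regular [12]; see also [5, 15]. For a general flow on an $m$-manifold, Sobolev embedding gives the conclusion for $u\in W^{1,p}$ with $p>m$. To our knowledge, the optimal exponent has not been determined before.

### 1.2. Contributions of this work

All flows below are smooth and preserve a smooth positive volume on a closed $m$-manifold.

1. **The optimal exponent.** Let $u\in W^{1,p}$, and suppose that $v(u)\ge f$ with $f$ continuous. We prove that $f$ has nonpositive mean for every invariant measure if $p\ge m-1$, or if $p\ge m-2$ and $v$ has no zeros (Theorem 5). Both endpoints are included.

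2. **A lower bound for all bounded time changes.** Let the flow be ergodic, with $m\le3$, or with $m=4$ and no fixed points. Then a time change bounded above and away from zero can produce a nonconstant $H^1$ eigenfunction only if there is a cross section. When there is one, the speed normalization of [10] already succeeds for a suitable observation map. When there is none, the normalized energies of all nonconstant regularized eigenfunctions diverge. This remains true if the time change is tuned to the diffusivity within fixed bounds (Theorem 8).

3. **Geometric criteria.** In the same setting, a flow without a cross section is relaxation enhancing, and so is a flow with two periodic orbits of incommensurable periods. In particular, every ergodic three-dimensional flow with a fixed point is relaxation enhancing (Corollary 10).

4. **Examples.** Two explicit families of ergodic flows show that neither exponent in item 1 can be lowered and that neither restriction on the dimension in item 2 can be relaxed (Theorems 12 and 13).

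Section 2 collects definitions and preliminary results. Section 3 treats the cohomological inequality, and Section 4 applies it to time changes. The examples are in Section 5, followed by concluding remarks in Section 6. Two auxiliary proofs are in the appendices.

## 2. Notation and preliminary results

Let $M$ be a closed, connected, orientable smooth manifold of dimension $m\ge2$, with a Riemannian metric $g$. Let $v$ be a $C^\infty$ vector field whose flow $\Phi_t$ preserves a probability measure $\mu$ with smooth positive density. Except in Section 3, $\mu$ is assumed ergodic. An *invariant measure* is any $\Phi_t$-invariant Borel probability measure. Sobolev exponents lie in $[1,\infty)$.

Write $S_Tf(a)=\int_0^Tf(\Phi_ta)\,dt$. For $u\in W^{1,1}(M)$ and each fixed $T$, approximation by smooth functions gives

$$u\circ\Phi_T-u=S_T(v(u))\qquad\mu\text{-a.e.}\tag{1}$$

In particular, if $\mu$ is ergodic and $v(u)=0$, then $u$ is constant.

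**Definition 1 (Time changes and their eigenfunctions).** For $\Lambda\ge1$, let $\mathcal X_\Lambda$ be the set of Borel functions $\xi:M\to[\Lambda^{-1},\Lambda]$. A *time change* is an element of some $\mathcal X_\Lambda$. A *finite-energy eigenfunction* of $v/\xi$ with frequency $\omega\in\mathbb R$ is a nonzero $z\in H^1(M;\mathbb C)$ such that $v(z)=i\omega\xi z$ a.e.

If $v$ has no zeros, a smooth embedding $F:M\to\mathbb R^d$ defines the time change $\xi_F=\|v(F)\|$. This is the speed normalization of [10].

As in [10], we regularize using the metric $h_\xi=(\xi\,d\mu/d\mathrm{vol}_g)^{2/m}g$, whose volume measure is $\xi\mu$. Put

$$\langle\psi,u\rangle_\xi=\int\bar\psi u\,\xi\,d\mu,\qquad E_\xi(\psi,u)=\int h_\xi^{-1}(d\bar\psi,du)\,\xi\,d\mu .$$

A number $\gamma$ is an eigenvalue of the regularized generator with diffusivity $\varepsilon>0$ if some nonzero $u\in H^1$ satisfies

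$$\int\bar\psi\,v(u)\,d\mu-\varepsilon E_\xi(\psi,u)=\gamma\langle\psi,u\rangle_\xi\qquad\text{for all }\psi\in H^1.\tag{2}$$

The first term is a skew-Hermitian form, so

$$-\operatorname{Re}\gamma/\varepsilon=E_\xi(u,u)/\langle u,u\rangle_\xi .\tag{3}$$

Let $\operatorname{gap}(\xi,\varepsilon)$ be the infimum of $-\operatorname{Re}\gamma$ over the nonzero eigenvalues. For a fixed smooth $\xi$, the next proposition is essentially contained in [3, 7]. Appendix A proves the form we need.

**Proposition 2.**

(i) *Suppose that $\xi_j\in\mathcal X_\Lambda$, $\varepsilon_j\to0$, and $\operatorname{gap}(\xi_j,\varepsilon_j)/\varepsilon_j$ is bounded. Then $v/\xi$ has a nonconstant finite-energy eigenfunction for some $\xi\in\mathcal X_\Lambda$.*

(ii) *Let $z$ be a finite-energy eigenfunction of $v/\xi$ with frequency $\omega$ and $\langle z,z\rangle_\xi=1$. Then (2) has an eigenvalue $i\omega-\varepsilon E_\xi(z,z)+o(\varepsilon)$ as $\varepsilon\to0$.*

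For a smooth map $\zeta:M\to S^1\subset\mathbb C$, write $\eta_\zeta=-i\bar\zeta\,d\zeta$. This is a closed real one-form with periods in $2\pi\mathbb Z$. The next lemma is the standard lifting of circle-valued $H^1$ maps [1], applied to an eigenfunction.

**Lemma 3.** *Let $z$ be a nonconstant finite-energy eigenfunction of $v/\xi$ with frequency $\omega$. Then $\omega\neq0$. Up to a constant factor, $z=\zeta e^{iu}$ with $\zeta:M\to S^1$ smooth and $u\in H^1(M;\mathbb R)$, and*

$$\eta_\zeta(v)+v(u)=\omega\xi\qquad\text{a.e.}\tag{4}$$

*Proof.* Ergodicity gives $\omega\ne0$. Since $v(|z|^2)=0$, it also allows us to assume $|z|=1$. The real $L^2$ form $\eta=-i\bar z\,dz$ satisfies $dz=iz\eta$. Hence $d\eta=-i\,d\bar z\wedge dz=0$ in distributions.

By the Hodge decomposition, $\eta=\eta_0+du$ with $\eta_0$ smooth and closed and $u\in H^1$. The function $\zeta=ze^{-iu}$ solves $d\zeta=i\eta_0\zeta$, so it is smooth and $\eta_\zeta=\eta_0$. Evaluating $\eta$ on $v$ gives (4). ∎

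A *cross section* is a closed smooth hypersurface that is transverse to $v$ and meets every orbit. We use the following classical criterion.

**Lemma 4 (Schwartzman [18]; see also [8]).** *The following are equivalent.*

(i) *The flow has a cross section.*

(ii) *There is a smooth $\zeta:M\to S^1$ with $\int\eta_\zeta(v)\,d\nu>0$ for every invariant measure $\nu$.*

(iii) *There is a smooth $\zeta:M\to S^1$ with $\eta_\zeta(v)>0$ everywhere.*

Integrating (4) determines the sign of $\int\eta_\zeta(v)\,d\mu$. To apply Lemma 4, we must control this sign for singular measures as well.

## 3. Sobolev solutions of the cohomological inequality

In this section $\mu$ need not be ergodic.

**Theorem 5.** *Suppose that $p\ge m-1$, or that $p\ge m-2$ and $v$ has no zeros. Let $u\in W^{1,p}(M;\mathbb R)$ and $f\in C(M;\mathbb R)$ satisfy $v(u)\ge f$ a.e. Then*

$$\int f\,d\nu\le0\qquad\text{for every invariant measure }\nu .$$

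*In particular, if $v(u)=f$, then all these integrals vanish.*

The proof has an analytic part and a topological part. We first find many hypersurfaces tangent to the flow, called walls, such that the integral of $f$ along an orbit from one wall to another has a sublinear upper bound. We then show that these walls would confine a set of positive volume near any orbit along which $f$ has positive mean in both time directions. This contradicts the integrability of $u$.

Restricting a Sobolev function to well-chosen hypersurfaces is a familiar device for weakly monotone functions [14]. Connected pieces of local stable sets are a standard tool in topological dynamics [13].

### 3.1. Reductions

If $p\ge m-1$, pass to the field $v+\partial_\theta$ on $M\times S^1$ and multiply $\mu$ and $\nu$ by Lebesgue measure. The new field has no zeros, and $p\geq(m+1)-2$. This covers in particular the case $m=2$. It therefore suffices to treat a field without zeros, with

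$$n:=m-1\ge2,\qquad p=n-1 .$$

By uniform approximation from below, we may take $f$ smooth.

Define the invariant Borel sets

$$Z^+=\Big\{a:\liminf_{T\to\infty}\frac{S_Tf(a)}T>0\Big\},\qquad Z^-=\Big\{a:\liminf_{T\to\infty}\frac{S_Tf(\Phi_{-T}a)}T>0\Big\}.$$

By (1), the positive part of $S_Tf$ has $L^1(\mu)$ norm at most $2\|u\|_{L^1}$. Fatou's lemma gives

$$\mu(Z^+)=\mu(Z^-)=0.\tag{5}$$

After multiplying $v$ and $f$ by a small positive constant, we can choose finitely many smooth embeddings

$$\varphi_\alpha:[-4,4]\times[-4,4]^n\to M,\qquad\varphi_\alpha(t,x)=\Phi_t\varphi_\alpha(0,x),$$

such that the images of $(-1,1)^m$ cover $M$. We call these the flow boxes.

### 3.2. Orbit integrals between walls

Let $u_\alpha=u\circ\varphi_\alpha$. Since $\partial_tu_\alpha\ge-\|f\|_\infty$, we can bound $u_\alpha(t,x)$ above using its average over $t\in[3,4]$, and below using its average over $t\in[-4,-3]$. Thus, a.e. in $(-3,3)^m$,

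$$|u_\alpha(t,x)|\le U_\alpha(x):=7\|f\|_\infty+\int_{-4}^4|u_\alpha(t',x)|\,dt',\qquad U_\alpha\in W^{1,n-1}((-3,3)^n).$$

Fix $\alpha$ and a coordinate $x_i$. For almost every $s\in(-3,3)$, the restriction of $U_\alpha$ to $\{x_i=s\}$ lies in $W^{1,n-1}((-3,3)^{n-1})$. For $\lambda\geq1$, let $A_{\alpha,i,\lambda}$ be the set of $s$ for which this fails or the norm exceeds $\lambda$. These sets decrease with $\lambda$, and their measures tend to zero.

Trudinger's inequality [21] states that on a cube of dimension $d\ge2$ there are $c,C>0$ such that $\int\exp(c|w|^{d/(d-1)})\le C$ whenever $\|w\|_{W^{1,d}}\le1$. For $d=1$, such functions are uniformly bounded. Apply this with $d=n-1$ and set $\beta=1+1/m$. For all $R>0$ we obtain

$$\big|\{(t,x)\in(-3,3)^m:\ x_i\notin A_{\alpha,i,\lambda},\ |u_\alpha(t,x)|>R\}\big|\le Ce^{-c(R/\lambda)^\beta}.\tag{6}$$

Let $b_j$ be the volume of the unit ball of $\mathbb R^j$, and put $\vartheta=b_m/(12b_{m-1})$. Call $s\in[-2,2]$ *$\lambda$-regular* for $(\alpha,i)$ if

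$$\big|A_{\alpha,i,\lambda}\cap[s-\rho,s+\rho]\big|\le\vartheta\rho\qquad\text{for all }\rho>0 .$$

By the Hardy–Littlewood maximal inequality, the set of $s$ that are not $\lambda$-regular has measure tending to zero as $\lambda\to\infty$.

For a $\lambda$-regular $s$, we call $\varphi_\alpha([-2,2]^m\cap\{x_i=s\})$ a *$\lambda$-wall*. Let $W_\lambda$ be the union of all $\lambda$-walls. The next estimate holds for every orbit, with no exceptional null set.

**Lemma 6.** *For each $\lambda$ there is $C_\lambda$ such that, whenever $T\ge0$ and both $a$ and $\Phi_Ta$ lie in $W_\lambda$,*

$$S_Tf(a)\le C_\lambda(1+T)^{1/\beta}.$$

*Proof.* Let $a=\varphi_\alpha(y)$ lie on the wall with data $(\alpha,i,s)$, and let $\Phi_Ta$ lie on the wall with data $(\alpha',i',s')$. Put $\Psi=\varphi_{\alpha'}^{-1}\circ\Phi_T\circ\varphi_\alpha$.

By Gronwall's inequality, there is a constant $K$, independent of $a$ and $T$, such that the following hold with $L=e^{K(1+T)}$. The map $\Psi$ is defined on the ball of radius $1/L$ about $y$. This ball and its image lie in $(-3,3)^m$. On the ball, the norms of $D\Psi$, $(D\Psi)^{-1}$, $D^2\Psi$ and $D(S_Tf\circ\varphi_\alpha)$ are at most $L$.

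Let $B$ be the ball of radius $r=1/(2L^2)$ about $y$, and let $\psi$ be the $x_{i'}$-component of $\Psi$. Then $\psi(y)=s'$ and $b:=|\nabla\psi(y)|\ge1/L$. On $B$ we have

$$|\nabla\psi-\nabla\psi(y)|\le b/2,\qquad|\psi-s'|\le3br/2 .$$

Along any chord of $B$ in the direction of $\nabla\psi(y)$, the derivative of $\psi$ is at least $b/2$. Since $s'$ is regular, the part of the chord where $\psi\in A_{\alpha',i',\lambda}$ has length at most $3\vartheta r$. Integrating over the chords gives

$$\big|B\cap\{\psi\in A_{\alpha',i',\lambda}\}\big|\le3\vartheta b_{m-1}r^m=|B|/4 .$$

The same argument gives $|B\cap\{x_i\in A_{\alpha,i,\lambda}\}|\le|B|/4$. Let $B'$ be what remains of $B$ after these two sets are removed. Then $|B'|\ge|B|/2$.

Because $\mu$ is preserved, the Jacobian of $\Psi$ is bounded above and below independently of $T$. Apply (6) in both boxes. The set of points of $B'$ where $|u_\alpha|>R$ or $|u_{\alpha'}\circ\Psi|>R$ has volume at most $C'e^{-c(R/\lambda)^\beta}$. Since $|B|=b_m2^{-m}e^{-2mK(1+T)}$, this is less than $|B|/4$ when $R=C''\lambda(1+T)^{1/\beta}$ with $C''$ large.

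There is therefore a point of $B'$ at which both values have modulus at most $R$ and the inequality $u\circ\Phi_T-u\ge S_Tf$ holds. At that point $S_Tf\le2R$. Hence $S_Tf(a)\le2R+Lr\le2R+1$. ∎

### 3.3. Windows along an orbit

Let $a=\varphi_\alpha(t,x)$ with $(t,x)\in(-1,1)^m$. The associated *transversal* is $\Sigma=\varphi_\alpha(\{t\}\times(-2,2)^n)$, which we identify with $(-2,2)^n$. Boundaries, balls and convexity will refer to these coordinates. The flux measure $\sigma=|\iota_v\mu|$ on $\Sigma$ has a density bounded above and below by uniform constants. By (5) and invariance,

$$\sigma(Z^\pm\cap\Sigma)=0.\tag{7}$$

A *$\delta$-window* at $a$ is a box $Q=\prod_i[s_i^-,s_i^+]\subset\Sigma$ with $\delta/2\le\pm(s_i^\pm-x_i)\le\delta$. Given $\delta<1$, take $\lambda$ so large that each set of nonregular values has measure less than $\delta/2$. Then every point has a $\delta$-window with $\partial Q\subset W_\lambda$.

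Along an orbit $a_j=\Phi_ja$, $j\in\mathbb Z$, choose transversals $\Sigma_j$ and such windows $Q_j$. For $\delta$ below a uniform constant, define

$$P_j^\pm:Q_j\to\Sigma_{j\pm1}$$

by applying $\Phi_{\pm1}$ and projecting along the flow in the box chosen for $a_{j\pm1}$. These maps extend to diffeomorphisms of neighborhoods and preserve $\sigma$. The extensions of $P_j^+$ and $P_{j+1}^-$ are mutually inverse. Each step takes time $1+O(\delta)$ and stays within $O(\delta)$ of the reference orbit.

Set $D_0=Q_0$ and $P^0=\mathrm{id}$. For $j\ge1$, define recursively

$$P^j=P_{j-1}^+\circ P^{j-1}\ \text{ on }D_{j-1},\qquad D_j=\{x\in D_{j-1}:P^jx\in Q_j\}.$$

Define $P^{-j}$ and $D_{-j}$ in the same way using the backward maps. Each $D_j$ is a compact neighborhood of $a$ in $\Sigma_0$.

Suppose that $j,k\ge0$ and that $P^jx$ and $P^{-k}x$ are both defined. For small $\delta$, we have $P^jx=\Phi_T(P^{-k}x)$, where

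$$\tfrac12(j+k)\le T\le2(j+k),\qquad\big|S_Tf(P^{-k}x)-S_{j+k}f(a_{-k})\big|\le C_1\delta(j+k).\tag{8}$$

The constant $C_1$ does not depend on the orbit or on $\delta$.

**Lemma 7.** *In any transversal $\Sigma$, every connected subset of $Z^+\cap(-1,1)^n$ has at most one point.*

*Proof.* We first show that if $a\in Z^+\cap(-1,1)^n$ lies on a hyperplane $\{x_i=s\}$ with $s$ regular for some $\lambda$, then $Z^+$ contains a neighborhood of $a$ in that hyperplane.

There are $\kappa,C_2>0$ such that $S_jf(a)\ge2\kappa j-C_2$ for all $j\ge0$. Choose a small $\delta$ with $C_1\delta\le\kappa$, and choose windows along the orbit of $a$ with $\Sigma_0=\Sigma$. Take $\lambda$ large enough for both these windows and $s$. By (8),

$$\bigcap_{j\ge0}D_j\subset Z^+.\tag{9}$$

Since $\beta>1$, there is an integer $J\geq1$ such that

$$\kappa j-C_2>C_\lambda(1+2j)^{1/\beta}\qquad\text{for all }j\ge J.\tag{10}$$

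Let $V\subset D_J$ be a small $(n-1)$-dimensional disc about $a$ in $\{x_i=s\}$. Suppose that $V\subset D_{j-1}$ for some $j>J$. Since $V\subset W_\lambda$, Lemma 6, (8) and (10) show that $P^jV$ misses $\partial Q_j$. The set $P^jV$ is connected and contains $a_j$, so it lies in $Q_j$. By induction and (9), $V\subset Z^+$.

Now suppose that a connected subset of $Z^+\cap(-1,1)^n$ has two points. Its projection to some coordinate axis contains an interval. Almost every $s$ in that interval is regular for some $\lambda$, and the corresponding slice of $Z^+$ contains a disc. Fubini's theorem then contradicts (7). ∎

### 3.4. Proof of Theorem 5

Suppose that $\int f\,d\nu>0$ for some invariant measure, which we may take ergodic. Birkhoff's theorem in both time directions gives a point $a$ and constants $\kappa,C_2>0$ with

$$S_{j+k}f(a_{-k})\ge2\kappa(j+k)-C_2\qquad\text{for all }j,k\ge0 .$$

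Choose $\delta$, the windows, $\lambda$ and $J$ as in Lemma 7, with $\delta$ so small that $Q_0\subset(-1,1)^n$. Then (9) holds, and likewise $\bigcap_{k\ge0}D_{-k}\subset Z^-$. Lemma 6, (8) and (10) imply that

$$\text{no }x\text{ satisfies both }P^jx\in\partial Q_j\text{ and }P^{-k}x\in\partial Q_{-k}\text{ with }j\ge J,\ k\ge0.\tag{11}$$

*Step 1: a small neighborhood bounded by future walls.* Choose a closed ball $B\subset D_J$ about $a$, so small that

$$P^jB\subset\operatorname{int}Q_j\quad(0\le j\le J),\qquad\sigma(B)<\inf_{j\in\mathbb Z}\sigma(Q_j).\tag{12}$$

The infimum is positive because all windows have sides of length at least $\delta$.

For $j\geq0$, let $K_j$ be the connected component of $a$ in $D_j$. These compact connected sets decrease, so their intersection is connected. By (9) and Lemma 7, the intersection is $\{a\}$. Hence $K:=K_N\subset B$ for some $N>J$. The set $K$ is a neighborhood of $a$, so $\sigma(K)>0$.

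If $x\in K$ and $P^jx\in\operatorname{int}Q_j$ for all $0\le j\le N$, then a ball about $x$ lies in $D_N$, and hence in $K$. Together with (12), this shows that every $x\in\partial K$ satisfies $P^jx\in\partial Q_j$ for some $j$ with $J<j\le N$.

*Step 2: this neighborhood follows the whole past orbit.* We prove by induction that $K\subset D_{-k}$ for every $k\ge0$. Suppose that $K\subset D_{-k+1}$, so that $P^{-k}$ is defined on $K$.

By Step 1 and (11), $\partial Q_{-k}$ misses $P^{-k}(\partial K)$, which contains $\partial(P^{-k}K)$. Since $n\ge2$, the set $\partial Q_{-k}$ is connected. It is therefore either disjoint from $P^{-k}K$ or contained in it.

In the first case, $P^{-k}K$ is a connected set that contains $a_{-k}$ and misses $\partial Q_{-k}$. It lies in $Q_{-k}$, as required.

To exclude the second case, put $Y_{-k}=Q_{-k}$, and define $Y_{i+1}=P_i^+Y_i$ for $-k\le i<0$. We check inductively that

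$$Y_i\subset Q_i,\qquad\partial Y_i\subset P^iK ,$$

so that each step is defined. If these inclusions hold for $i$, then

$$\partial Y_{i+1}\subset P_i^+(\partial Y_i)\subset P^{i+1}K\subset Q_{i+1}.$$

A compact subset of $\mathbb R^n$ lies in the convex hull of its boundary, so $Y_{i+1}\subset Q_{i+1}$. At the last step, $\partial Y_0\subset K\subset B$, and thus $Y_0\subset B$. Preservation of flux gives $\sigma(Q_{-k})=\sigma(Y_0)\le\sigma(B)$, contrary to (12).

It follows that $K\subset Z^-$. Since $\sigma(K)>0$, this contradicts (7), and the inequality is proved. The last assertion of the theorem follows by applying it also to $(-u,-f)$. ∎

## 4. Regularization by time change in dimensions up to four

We again assume that $\mu$ is ergodic.

**Theorem 8.** *Suppose that $m\le3$, or that $m=4$ and $v$ has no zeros. The following are equivalent.*

(i) *The flow has a cross section.*

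(ii) *The field $v$ has no zeros, and $v/\xi_F$ has a nonconstant smooth eigenfunction for some smooth embedding $F$ of $M$ in a Euclidean space.*

(iii) *For some time change $\xi$, the field $v/\xi$ has a nonconstant finite-energy eigenfunction.*

(iv) *For some time change $\xi$, $\operatorname{gap}(\xi,\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$.*

*If these conditions fail, then for every $\Lambda\geq1$,*

$$\lim_{\varepsilon\to0}\ \inf_{\xi\in\mathcal X_\Lambda}\frac{\operatorname{gap}(\xi,\varepsilon)}{\varepsilon}=\infty.\tag{13}$$

*Proof.* Assume (i). Lemma 4 gives a smooth $\zeta$ with $\xi:=\eta_\zeta(v)>0$. Then $v$ has no zeros and $v(\zeta)=i\xi\zeta$. By Nash's theorem [16], the metric $(\xi/\|v\|_g)^2g$ is induced by a smooth embedding $F$. For this embedding $\xi_F=\xi$, which proves (ii).

Clearly (ii) implies (iii). Proposition 2 shows that (iii) and (iv) are equivalent, and that (13) holds when (iii) fails.

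Assume (iii), and take $\zeta$ and $u$ from Lemma 3. After complex conjugation we may suppose that $\omega>0$. By (4),

$$v(u)\ge\omega\Lambda^{-1}-\eta_\zeta(v)\qquad\text{a.e.},$$

where $\xi\in\mathcal X_\Lambda$. Our dimension hypothesis is the hypothesis of Theorem 5 for $p=2$. Hence $\int\eta_\zeta(v)\,d\nu\ge\omega/\Lambda>0$ for every invariant measure $\nu$. Lemma 4 gives (i). ∎

By (3), the limit (13) says that the normalized Dirichlet energies of all nonconstant regularized eigenfunctions diverge. The time change may depend on $\varepsilon$, with no control on its derivatives.

For continuous time changes, Theorem 5 also constrains the frequencies.

**Corollary 9.** *Assume the hypotheses of Theorem 8, and let $\xi$ be a continuous time change.*

(i) *Let $\omega$ be the frequency of a finite-energy eigenfunction of $v/\xi$. If $\Phi_Ta=a$ with $T>0$, then $\omega S_T\xi(a)\in2\pi\mathbb Z$.*

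(ii) *Suppose that $v$ has no zeros and has two distinct periodic orbits. Then, for a residual set of smooth embeddings $F:M\to\mathbb R^d$, the field $v/\xi_F$ has no nonconstant finite-energy eigenfunction.*

(iii) *Let $m=3$. If $v/\xi$ has finite-energy eigenfunctions with two rationally independent frequencies, then $M$ is a torus bundle over the circle. If there are three such frequencies, then $M$ is diffeomorphic to $\mathbb T^3$.*

*Proof.* (i) We may assume $\omega\ne0$. Apply Theorem 5 to $v(u)=\omega\xi-\eta_\zeta(v)$ and the invariant measure on the orbit of $a$. It shows that $\omega S_T\xi(a)$ is a period of $\eta_\zeta$.

(ii) The number $S_T\xi_F(a)$ is the length of the embedded orbit. For each rational $q$, the embeddings for which the ratio of the two lengths differs from $q$ form an open set. This set is dense: multiply $F$ by $1+s\chi$ with $s$ small, where $\chi$ is smooth, equals $1$ on the first orbit and vanishes on the second. The ratio is therefore irrational on a residual set. There (i) forces $\omega=0$.

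(iii) By (i) there are no periodic orbits. By Theorem 8, $M$ is the mapping torus of the return map to a connected cross section, which is a closed orientable surface. A homeomorphism of a compact polyhedron with nonzero Euler characteristic has a periodic point [9]. The surface is therefore a torus.

By (4), $\omega\int\xi\,d\mu=\int\eta_\zeta(v)\,d\mu$. The right side depends only on the integral class $[\eta_\zeta/2\pi]$, and does so linearly. Three independent frequencies thus force the first Betti number of $M$ to be at least three. The monodromy then acts trivially on the homology of the torus, so it is isotopic to the identity. ∎

Fix a smooth metric with volume measure $\mu$. The flow is *relaxation enhancing* if, for each $t>0$, the norm of $e^{t(\Delta-Av)}$ on mean-zero $L^2$ functions tends to zero as $A\to\infty$. Here $\Delta$ is the nonpositive Laplacian. By [3, Theorem 1.2], this holds if and only if $v$ has no nonconstant $H^1$ eigenfunction. Taking $\xi=1$ in Theorem 8 and Corollary 9(i) gives the following.

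**Corollary 10.** *Under the hypotheses of Theorem 8, an ergodic flow is relaxation enhancing if it has no cross section, or if it has two periodic orbits with incommensurable periods. In particular, an ergodic flow on a three-manifold is relaxation enhancing if it has a fixed point or a null-homologous periodic orbit, or if the manifold does not fiber over the circle.*

**Remark 11 (Degenerate time changes).** The positive lower bound on $\xi$, which is also assumed in [10, Section 6.3], cannot be dropped. One of the experiments in [10] uses Oxtoby's flow [17] on $\mathbb T^2$, with irrational $\alpha>1$ and

$$v^2=\alpha\big(1-\cos(\theta^1-\theta^2)\big),\qquad v^1=v^2+(1-\alpha)(1-\cos\theta^2).$$

The function $\xi=2v^2-v^1$ is positive except at the fixed point. The analytic function $z=e^{i(2\theta^2-\theta^1)}$ solves $v(z)=i\xi z$, although there is no cross section. The speed used in that experiment also vanishes at the fixed point, so Theorem 8 does not apply to it.

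## 5. Examples at the critical exponents

### 5.1. Flows without fixed points

**Theorem 12.** *For each $m\ge4$ there is a smooth, ergodic, volume-preserving flow on a closed $m$-manifold with the following properties.*

(i) *It has no fixed points and no cross section.*

(ii) *Without any time change, it has a nonconstant eigenfunction that lies in $W^{1,p}$ for every $p<m-2$.*

(iii) *There is a real function $u$, lying in the same spaces, such that $v(u)$ is smooth and is positive on a periodic orbit.*

*Thus the exponent $m-2$ in Theorem 5 is optimal, and the equivalence in Theorem 8 fails in every dimension $m\ge5$.*

*Proof.* We start from a suspension flow, remove an invariant submanifold, and compactify differently. The rescaling of the radius that keeps the volume smooth is borrowed from the blow-up construction of Katok and Lewis [11].

Put $k=m-2\geq2$. Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with eigenvalues $e^{\pm\lambda}$, $\lambda>0$. Appendix B constructs a smooth map $G:\mathbb T^2\to SO(k)$, equal to the identity near $0$, for which

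$$\mathcal F(x,\mathbf n)=(Ax,G(x)\mathbf n)$$

is ergodic for the product volume on $\mathbb T^2\times S^{k-1}$. Let $N$ be its mapping torus, with $(\tau+1,q)\sim(\tau,\mathcal Fq)$. The flow of $\partial_\tau$ on $N$ is ergodic, and $z=e^{2\pi i\tau}$ is an eigenfunction with frequency $2\pi$.

Near the invariant submanifold $N_0=\{x=0\}$, use the coordinates $\tau\bmod1$, $X=A^\tau x$ and $\mathbf n$. Write $X=r(\cos\theta,\sin\theta)$ in an orthonormal eigenbasis of $A$, with the expanding direction first. The flow and volume become

$$\dot\tau=1,\quad\dot r=\lambda r\cos2\theta,\quad\dot\theta=-\lambda\sin2\theta,\quad\dot{\mathbf n}=0,\qquad r\,d\tau\,dr\,d\theta\,d\mathbf n .$$

For small $r>0$, introduce

$$s=\tau-\frac2\lambda\log r\pmod1,\qquad y=r^{2/k}\mathbf n\in\mathbb R^k\setminus\{0\}.$$

The coordinates $(s,\theta,y)$ identify a punctured neighborhood of $N_0$ with the product of a two-torus and a punctured $k$-ball. Let $M$ be obtained from $N\setminus N_0$ by adding the torus $\{y=0\}$. It is a closed, connected, orientable manifold.

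In the new coordinates the volume is $\frac k2\,ds\,d\theta\,dy$, and the flow is

$$\dot s=1-2\cos2\theta,\qquad\dot\theta=-\lambda\sin2\theta,\qquad\dot y=\frac{2\lambda}k(\cos2\theta)\,y .$$

Both extend smoothly across $y=0$, and the volume stays positive. The extended flow is ergodic, since we have changed only an invariant null set.

The field has no zeros, because $\dot s\in\{-1,3\}$ wherever $\dot\theta=0$. The circles $\{y=0,\theta=0\}$ and $\{y=0,\theta=\pi/2\}$ are periodic orbits running in opposite directions on the added torus. Their homology classes are opposite, so no smooth closed one-form is positive on $v$ along both. Lemma 4 gives (i).

Near the added torus,

$$z=e^{2\pi is}\exp\Big(\frac{2\pi ik}\lambda\log|y|\Big).$$

This function is bounded and smooth off a submanifold of codimension $k\geq2$, with $|\nabla z|\le C/|y|$. It therefore lies in $W^{1,p}$ for all $p<k$, which proves (ii).

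For (iii), multiply $\log|y|$ by a smooth cutoff equal to $1$ near $y=0$. The derivative of the resulting function along the flow is smooth, and equals $2\lambda/k$ on the first periodic orbit. ∎

### 5.2. Flows with fixed points

**Theorem 13.** *For each $m\ge3$ there is a smooth, ergodic, volume-preserving flow with exactly two fixed points on a closed $m$-manifold $M$, with the following properties.*

(i) *There is a real function $u$, lying in $W^{1,p}$ for every $p<m-1$, such that $v(u)$ is continuous and is positive at both fixed points.*

(ii) *For some continuous time change $\xi$, the field $v/\xi$ has a nonconstant eigenfunction lying in the same spaces.*

*Thus the exponent $m-1$ in Theorem 5 is optimal, and fixed points cannot be allowed in Theorem 8 when $m=4$. For $m=4$ the manifold has Euler characteristic $-2$, so it does not fiber over the circle.*

*Proof.* The flow is a linear flow passing two spherical obstacles whose boundaries are joined. Put $n=m-1$ and $\mathbb T^n=\mathbb R^n/(10\mathbb Z)^n$. Let $x_+=0$, $x_-=(5,0,\dots,0)$ and $\alpha=10(\sqrt2,\sqrt3,\sqrt5,\dots)$, using the first $n$ primes. Translation by $\alpha$ is ergodic. Since $\sqrt3$ is badly approximable, there is $c_0\in(0,1]$ such that

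$$\operatorname{dist}(x+j\alpha,x')\ge c_0/|j|\qquad\text{for }x,x'\in\{x_+,x_-\},\ j\ne0.\tag{14}$$

*Step 1: the flow.* From $[-2,3]\times\mathbb T^n$, with coordinates $(\tau,x)$, remove the open unit balls about $(0,x_\pm)$. Insert a handle $[-1,1]\times S^n$ with coordinates $(\ell,y_0,y)$, where $y\in\mathbb R^n$ and $y_0^2+|y|^2=1$. The gluing extends these coordinates by

$$(\tau,x)=\big(|\ell|y_0,\ x_\pm+|\ell|J_\pm y\big),\qquad1\le\pm\ell<3/2 .$$

Here $J_+$ is the identity and $J_-$ is a reflection, which makes the result orientable. Call it $X$, and obtain $M$ by identifying $(3,x)$ with $(-2,x+\alpha)$. For $m=4$, removing two balls from the torus and inserting the handle gives Euler characteristic $-2$.

Choose smooth functions $a,b,h$ of $\ell$ such that

$$a>0,\qquad b(0)=0,\quad b'>0,\qquad h\ge\tfrac12,\quad\ell h'(\ell)>0\ \text{ for }\ell\ne0,$$

and such that $a=|\ell|^n$, $b=\operatorname{sgn}(\ell)|\ell|^n$ and $h=|\ell|$ for $|\ell|\ge1$. Put $B=b'/(na)>0$. On the handle take the volume $a\,d\ell\,d\mathrm{vol}_{S^n}$ and the field

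$$\dot\ell=\frac ba\,y_0,\qquad\dot y_0=B(1-y_0^2),\qquad\dot y=-By_0\,y .$$

Its spherical part is $B\operatorname{grad}y_0$, so its divergence is $(b'/a-nB)y_0=0$. For $|\ell|\ge1$, the field and volume agree with $\partial_\tau$ and $d\tau\,dx$, which we use outside the handle.

Extend $\tau$ to the handle by $\tau=hy_0$. It becomes a smooth map $M\to\mathbb R/5\mathbb Z$. On the handle,

$$v(\tau)=\frac{h'b}a\,y_0^2+hB|y|^2 .$$

Thus $v(\tau)>0$ except at the two points where $\ell=0$ and $y=0$. These are the fixed points.

On $X\setminus\{\ell=0\}$ define $q=x$ outside the handle, and $q=x_\pm+|b|^{1/n}J_\pm y$ for $\pm\ell>0$ in the handle. Direct differentiation gives $v(q)=0$. Let $\rho(x)=\min\{1,\operatorname{dist}(x,\{x_+,x_-\})\}$. In the handle $\rho(q)=|b|^{1/n}|y|$, and both factors are at most $1$. Hence

$$v(\tau)\ge c\,\rho(q)^2,\qquad|\nabla q|\le C\rho(q)^{1-n}.\tag{15}$$

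Every orbit in $X\setminus\{\ell=0\}$ with $q\ne x_\pm$ therefore runs from $(-2,q)$ to $(3,q)$, in time at most $C\rho(q)^{-2}$. These orbits fill $X$ up to a null set. The flow is thus a special flow over the translation by $\alpha$, and so it is ergodic. For nonnegative $\phi$, the bound on the crossing time also gives

$$\int_X\phi(q)\,d\mu\le C\int_{\mathbb T^n}\phi\,\rho^{-2}\,dx.\tag{16}$$

*Step 2: a logarithmic function near the fixed points.* Choose a smooth $\kappa:\mathbb R\to\mathbb R$ with $\kappa=0$ on $(-\infty,0]$, $0\le\kappa'\le1$, and $\kappa'=1$ on $[1,\infty)$. Choose $r_0>0$ so small that

$$r_j:=r_0e^{-\sqrt j}\le\frac{c_0}{4(j+1)}\qquad\text{for all }j\ge0 .$$

Define

$$\psi_j(x)=\kappa\big(\log(r_j/|x|)\big),\qquad\Psi_j(x)=\psi_j(x-x_+)+\psi_j(x-x_-).$$

The function $\psi_j$ is supported in $|x|\le r_j$, and $\|\Psi_j\|_{W^{1,p}}^p\le C_pr_j^{n-p}$ for $p<n$.

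On $X$, put $u_0=\operatorname{sgn}(y_0)\psi_0(hy)$ in the handle and $u_0=\operatorname{sgn}(\tau)\Psi_0(x)$ outside it. The definitions agree on the overlap, and the signs are locally constant on the support. The only singularities of $u_0$ are logarithmic ones along curves, so $u_0\in W^{1,p}(X)$ for $p<n$.

Outside the handle $v(u_0)=0$. Inside it,

$$v(u_0)=\kappa'\Big(\log\frac{r_0}{h|y|}\Big)\,|y_0|\,\Big(B-\frac{h'b}{ha}\Big).$$

This extends smoothly across $y=0$, and equals $B(0)>0$ at both fixed points.

*Step 3: matching the ends.* The function $u_0$ does not descend to $M$. We continue its singularities along the orbits of $x_\pm$, letting their supports shrink slowly. Set

$$\Gamma(x)=\sum_{j\ge1}\big[\Psi_j(x-j\alpha)-\Psi_j(x+j\alpha)\big].$$

By (14), $\rho\ge c_0/(2j)$ on the support of the $j$th term. The composition of this term with $q$ therefore vanishes near $\{\ell=0\}$. By (15) and (16), its $W^{1,p}(X)$ norm is at most $Cj^Cr_j^{(n-p)/p}$. These bounds are summable, so $\Gamma\circ q\in W^{1,p}(X)$ for all $p<n$, and $v(\Gamma\circ q)=0$.

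The mismatch between the ends of $X$ is

$$\Theta(x):=(\Gamma-\Psi_0)(x+\alpha)-(\Gamma+\Psi_0)(x)=\sum_{j\ge0}\big[\Theta_j(x-j\alpha)+\Theta_j(x+(j+1)\alpha)\big],$$

where $\Theta_j=\Psi_{j+1}-\Psi_j$. The first expression shows that $\Theta\in W^{1,p}$.

Each $\Theta_j$ is smooth, because the logarithms cancel near $x_\pm$, and $|\Theta_j|\le\sqrt{j+1}-\sqrt j$. By (14), the functions $\Theta_j(\cdot-j\alpha)$ with $2^i\le j<2^{i+1}$ have disjoint supports. Their sum is therefore bounded by $2^{-i/2}$. The same holds for the second family. The series converges uniformly, so $\Theta$ is continuous.

Let $\chi(\tau)$ be smooth, equal to $0$ for $\tau\le2$ and to $1$ near $\tau=3$. Define

$$u=u_0+\Gamma\circ q+\chi(\tau)\Theta(x).$$

Near the ends of $X$ this function is independent of $\tau$, and its values match under the gluing. Hence $u\in W^{1,p}(M)$ for all $p<n$. Moreover, $v(u)=v(u_0)+\chi'(\tau)\Theta$ is continuous and is positive at the fixed points. This proves (i).

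Since $v(\tau)$ is nonnegative and vanishes only at the fixed points, the continuous function $\xi=v(\tau)+\delta\,v(u)$ is strictly positive for small $\delta>0$. The function

$$z=\exp\big(2\pi i(\tau+\delta u)/5\big)$$

lies in $W^{1,p}$ for all $p<n$ and satisfies $v(z)=(2\pi i/5)\xi z$. This proves (ii). ∎

## 6. Concluding remarks

For smooth ergodic volume-preserving flows, we have determined the dimensions in which a finite-energy eigenfunction of a bounded time change forces a cross section. It does so in dimensions two and three, and in dimension four in the absence of fixed points. In those cases, measurable time changes bounded above and away from zero yield nonconstant finite-energy eigenfunctions for exactly the same flows as the speed normalization of [10] with a well-chosen observation map. From dimension five on, a finite-energy eigenfunction can be singular along an invariant torus that obstructs every cross section.

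Two questions remain open. First, the time change in Theorem 13 is only shown to be continuous. We do not know whether a smooth ergodic volume-preserving flow on a four-manifold can have both a fixed point and a nonconstant $H^1$ eigenfunction after a smooth time change. Second, (13) is obtained by compactness and gives no rate. It would be useful to derive one from quantitative assumptions on ergodicity.

## Appendix A. Proof of Proposition 2

(i) Choose eigenpairs $(\gamma_j,u_j)$ of (2) for $(\xi_j,\varepsilon_j)$, with $\gamma_j\ne0$, $-\operatorname{Re}\gamma_j\le C\varepsilon_j$ and $\|u_j\|_{L^2(\mu)}=1$. The forms $E_{\xi_j}$ are uniformly equivalent to the Dirichlet form of $g$. By (3), the sequence $u_j$ is bounded in $H^1$. Taking $\psi=u_j$ in (2) shows that $\gamma_j$ is bounded. Taking $\psi=1$ gives $\int u_j\xi_j\,d\mu=0$.

Pass to a subsequence along which $u_j\to z$ weakly in $H^1$ and strongly in $L^2$, $\xi_j\to\xi\in\mathcal X_\Lambda$ in the weak-star topology of $L^\infty$, and $\gamma_j\to i\omega$. The limit of (2) is $v(z)=i\omega\xi z$. Since $\|z\|_{L^2}=1$ and $\int z\xi\,d\mu=0$, the function $z$ is nonconstant.

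(ii) For $\phi\in L^2$, the Lax–Milgram theorem gives a unique $u=R_\varepsilon\phi\in H^1$ satisfying

$$\langle\psi,u\rangle_\xi+E_\xi(\psi,u)-\frac1\varepsilon\int\bar\psi\,\big(v(u)-i\omega\xi u\big)\,d\mu=\langle\psi,\phi\rangle_\xi\qquad\text{for all }\psi\in H^1 .$$

The third term is skew-Hermitian, so $R_\varepsilon:L^2\to H^1$ is bounded uniformly in $\varepsilon$.

Suppose that $\varepsilon_j\to0$ and $\phi_j\rightharpoonup\phi$ in $L^2$. Every weak $H^1$ limit point $u$ of $R_{\varepsilon_j}\phi_j$ solves $v(u)=i\omega\xi u$. Then $v(\bar zu)=0$ and $|z|$ is constant, so $u=cz$ by ergodicity. With $\psi=z$, the third term vanishes for every $\varepsilon$, and we obtain $c(1+E_\xi(z,z))=\langle z,\phi\rangle_\xi$.

By Rellich's theorem, $R_{\varepsilon_j}\phi_j$ therefore converges strongly in $L^2$ to

$$R_0\phi=\frac{\langle z,\phi\rangle_\xi}{1+E_\xi(z,z)}\,z .$$

This holds for all such sequences, and $R_0$ is compact, so $R_\varepsilon\to R_0$ in operator norm on $L^2$. The compact operator $R_\varepsilon$ thus has an eigenvalue $\varrho_\varepsilon\to(1+E_\xi(z,z))^{-1}$. A corresponding eigenvector solves (2) with $\gamma=i\omega-\varepsilon(\varrho_\varepsilon^{-1}-1)$. ∎

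## Appendix B. An ergodic sphere extension

We construct the map $G$ used in Theorem 12. The proof is a version of the Hopf argument with homoclinic holonomies, an idea due to Brin [2].

Choose $R_1,\dots,R_l\in SO(k)$ generating a dense subgroup, for example irrational rotations in the coordinate planes. Choose nonzero points $h_1,\dots,h_l\in\mathbb T^2$ that are homoclinic to $0$ and lie on distinct $A$-orbits. These orbits accumulate only at $0$. Using bump functions with small disjoint supports and the exponential map, choose a smooth $G$ such that $G(h_i)=R_i$, while $G=I$ near $0$ and at all other points of these orbits. Write $\mathcal F^j(x,\mathbf n)=(A^jx,G_j(x)\mathbf n)$ for $j\in\mathbb Z$.

Expand an $\mathcal F$-invariant $L^2$ function in spherical harmonics. Its component of degree $d$ is an $L^2$ map $\phi$ from $\mathbb T^2$ to the finite-dimensional space of harmonics of degree $d$. It satisfies $\phi(Ax)=G(x)\phi(x)$, where $SO(k)$ acts unitarily by rotation. Since $A$ is ergodic, $|\phi|$ is constant, and $\phi$ itself is constant if $d=0$.

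Suppose that $d\ge1$ and $|\phi|=1$. Because $A^jh_i\to0$ exponentially as $j\to\pm\infty$, the limits

$$H_i^\pm(x)=\lim_{j\to\pm\infty}G_j(x+h_i)^{-1}G_j(x)$$

exist uniformly and are continuous. By invariance of Lebesgue measure and continuity of translations in $L^2$,

$$\big\|\phi(\cdot+h_i)-G_j(\cdot+h_i)^{-1}G_j\,\phi\big\|_{L^2}=\big\|\phi(\cdot+A^jh_i)-\phi\big\|_{L^2}\longrightarrow0 .$$

Hence $H_i^+(x)\phi(x)=H_i^-(x)\phi(x)$ for all $i$ and almost every $x$.

Let $x\to0$ through such points, along a sequence for which $\phi(x)$ converges to a unit vector $\phi_0$. Since $H_i^+(0)=R_i^{-1}$ and $H_i^-(0)=I$, every $R_i$ fixes $\phi_0$. Thus $\phi_0$ is a nonzero $SO(k)$-invariant harmonic of positive degree, which is impossible. All invariant functions are therefore constant. ∎
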